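\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Sharp Few-Pixel Robustness Analysis of Neural Networks\\ with Averaged Gradient Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many pixels are protected by a gradient penalty that is only averaged over the data. We consider data on $[0,1]^d$ whose density changes by a bounded factor when one pixel changes, and arbitrary data observed through impulse noise. In both settings we determine the order of the best constant with which $\E|\nabla u|^p$ bounds the $p$th moment of the largest change of $u$ under a modification of $k$ pixels. It is $d^{\max\{k-p/2,0\}}$ if $p>k$ or $p=k=1$, and the constant is infinite otherwise. Consequently, the regularized loss bounds the $k$-pixel adversarial error of every network, independently of the dimension, exactly when $p\ge 2k$. Tikhonov regularization certifies one pixel and never two, while the total variation loses a factor $\sqrt d$ already for one pixel. The main tool is a dimension-free Morrey inequality that requires no independence, mixing or curvature of the data.
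\end{abstract}

\section{Introduction}

Penalizing the input gradient is one of the oldest ways to regularize a neural network \cite{drucker}, and it is now also used as a defense against adversarial examples \cite{ross,finlay}. Li, Tai and Yang \cite{lty} analyzed the generalization error for two such penalties, the total variation (TV) $\E|\nabla\phi|$ and the Tikhonov term $\E|\nabla\phi|^2$; see \cite{xu} for recent statistical rates. They also tested these penalties against the one-pixel attack \cite{su}. In three of their four experiments, TV and Tikhonov regularization were the two best defenses against it.

The usual explanation for the effect of a gradient penalty is a Taylor expansion at the data point. It does not apply here, because the attacker may move a pixel across its whole range, and may choose the worst of $d$ pixels after seeing the input. This suggests a question: \emph{for which $k$ does a small value of the regularized loss, by itself, force a network to resist all $k$-pixel attacks?}

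Existing guarantees use other information. Gradient-based certificates involve the supremum of the gradient over the perturbation set, or a modulus of continuity that controls the linearization error \cite{hein,suggala,finlay}. The adversarial risk can be written exactly with a nonlocal perimeter \cite{bungert}, but that functional contains the worst-case perturbation in its definition. For sparse attacks, randomized smoothing and ablation certify a new classifier obtained by voting \cite{lee,levine}, and verifiers examine one network at one input \cite{shapira}. From the averaged penalty alone, classical analysis gives a bound by applying Morrey's inequality on each $k$-dimensional coordinate slice. For $p>k\ge2$, summing over the slices costs a factor $d^{k-1}$, however large $p$ is. We know of no earlier bound that improves on this factor.

In this work, we answer the question for all $p$ and $k$. Our main estimate is
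\begin{equation}\label{eq:intro}
\E\max_{\|x'-x\|_0\le k}|u(x')-u(x)|^p\le C\;\E\Big(\sum_{i=1}^d|\partial_iu(x)|^{p/k}\Big)^{k},\qquad p>k,
\end{equation}
where $C$ does not depend on $d$. For $p=2k$ the right side is $C\,\E|\nabla u|^{2k}$. We also prove matching lower bounds, which hold for every data distribution and already for two-layer networks. Table \ref{tab} shows the first cases. For data with impulse noise we obtain in addition an explicit constant with the optimal growth in $k$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
penalty & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
$\E|\nabla u|$ (TV) & $\sqrt d$ & $\infty$ & $\infty$ & $\infty$\\
$\E|\nabla u|^2$ (Tikhonov) & $1$ & $\infty$ & $\infty$ & $\infty$\\
$\E|\nabla u|^3$ & $1$ & $\sqrt d$ & $\infty$ & $\infty$\\
$\E|\nabla u|^4$ & $1$ & $1$ & $d$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{\textit{Order of the best constant in a $k$-pixel certificate (Theorem \ref{thm:sharp}).}}
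\label{tab}
\end{table}

The starting point of the proof comes from Boolean complexity. At the endpoint of a minimal attack, every attacked coordinate is sensitive. This observation is due to Nisan \cite{nisan}; for counting arguments with sensitive blocks and with moments of the sensitivity, see \cite{kenyon,gstw}. On a continuous domain there are two further obstacles. The successful attacks may fill a tiny part of a slice, and sensitivity to many coordinates at a point does not make the gradient large at that point. Lemmas \ref{lem:slice} and \ref{lem:nonlocal} overcome these obstacles. The first uses a level set iteration in the manner of De Giorgi and Han's entropy inequality \cite{han}. The closest relative of the second that we know is Lust-Piquard's dimension-free estimate for discrete Riesz transforms \cite{lp}, which relies on a group structure that our measures lack. The lower bounds use Maz'ya's truncation \cite{mazya} and random translations as in \cite{stein}. The explicit constant uses the Maurey--Pisier averaging argument \cite{pisier}.

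Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} proves \eqref{eq:intro} and its sharpness, and Section \ref{sec:net} applies these results to classification networks. Section \ref{sec:end} concludes. The four lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Gradient penalties and few-pixel attacks}

Let $\Omega=[0,1]^d$, and let $(x,y)$ be a random input and label, with $x\sim\rho$ and $y\in\{1,\dots,n\}$. For a network $\phi\in C^1(\Omega;\mathbb{R}^n)$, a weight $\alpha>0$ and $1\le p<\infty$, the regularized loss is
\[
L^{(p)}(\phi)=\E\Big[D(\phi(x),y)+\alpha\sum_{l=1}^n|\nabla\phi_l(x)|^p\Big],
\qquad D(z,y)=\log\sum_{l=1}^n e^{z_l}-z_y .
\]
The cases $p=1$ and $p=2$ are the TV and Tikhonov losses of \cite{lty} with the cross-entropy data term. We write $L^{(p)}_N$ for the empirical version with $N$ samples. The $\ell^r$ norm of a vector is $|\cdot|_r$, and $|\cdot|=|\cdot|_2$. For a set $A$, $|A|$ is its Lebesgue measure.

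For $0\le k\le d$, let $B_k(x)$ be the set of points of $\Omega$ that differ from $x$ in at most $k$ coordinates. The $k$-pixel adversarial error is
\[
\mathcal{E}_k(\phi)=\PP\big(\phi_l(x')\ge\phi_y(x')\text{ for some }x'\in B_k(x)\text{ and }l\ne y\big).
\]
For a continuous scalar function $u$, define the continuous functions
\[
\M_ku(x)=\max_{x'\in B_k(x)}u(x'),\qquad \omega_ku(x)=\max_{x'\in B_k(x)}|u(x')-u(x)| .
\]
We use the same notation on the torus $\T^d=(\mathbb{R}/\mathbb{Z})^d$. In all statements below, $1\le k\le d$.

\begin{definition}[Certificate constant]
For $1\le p,r<\infty$, $K_\rho(k,p,r)$ is the least $K$ such that
\[
\int(\omega_ku)^p\,d\rho\le K\int|\nabla u|_r^p\,d\rho\qquad\text{for all }u\in C^1(\Omega).
\]
It is $\infty$ if there is no such $K$.
\end{definition}

\subsection{Nonlocal gradients along coordinate lines}

We also need a gradient on the weighted graph whose edges are one-pixel changes. Let $x^{i\to t}$ be $x$ with its $i$th coordinate replaced by $t$. Given $q>1$, set $\theta=(1+q)/2$, so that $1<\theta<q$. Let $\nu_x^i$ be the measure $|t-x_i|^{-1-\theta}dt$ on the line $\{x^{i\to t}:0\le t\le1\}$, and let $\nu_x=\sum_i\nu_x^i$. Define
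\[
\Gamma_iu(x)=\int|u(x')-u(x)|^q\,\nu_x^i(dx'),\qquad \Gamma u=\sum_{i}\Gamma_iu .
\]
Since $\theta<q$, these functions are bounded when $u$ is Lipschitz.

\section{Robustness analysis for averaged gradient penalties}\label{sec:main}

Some condition on $\rho$ is necessary: for a point mass, the penalty sees the gradient at one point only. We work under either of two assumptions, each with a parameter $\kappa\ge1$.

\begin{assumption}\label{as:1}
The measure $\rho$ has a positive Borel density $\varrho$ such that $\varrho(x')\le\kappa\varrho(x)$ for all $x\in\Omega$ and $x'\in B_1(x)$.
\end{assumption}

This covers Gibbs measures whose energy changes by a bounded amount under a one-site update, and it is preserved under mixtures. The density may be rough and multimodal, and its maximum and minimum may differ by a factor $\kappa^d$.

\begin{assumption}\label{as:2}
A sample from $\rho$ is obtained from a random point $\xi\in\Omega$, with an arbitrary distribution, by replacing each coordinate independently with probability $1/\kappa$ by an independent uniform value in $[0,1]$.
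\end{assumption}

\subsection{Upper bounds}

The first lemma concerns a single slice. It measures how far the maximum drops when one coordinate is frozen.

\begin{lemma}\label{lem:slice}
Let $j\ge1$, $q>1$ and $v\in C([0,1]^j)$. Put $\bar v=\max v$ and $\bar v_i(t)=\max\{v(z):z_i=t\}$. Then
\[
\int_{[0,1]^j}\min_{1\le i\le j}\big(\bar v-\bar v_i(x_i)\big)^{qj}\,dx\le C(j,q)\int_{[0,1]^j}\prod_{i=1}^j\Gamma_iv(z)\,dz .
\]
\end{lemma}

The product on the right will allow us to sum over all slices without loss. It cannot be replaced by $\prod_i|\partial_iv|^q$, which vanishes almost everywhere for $v=\min\{z_1,z_2\}$. The second lemma returns from nonlocal gradients to the true gradient.

\begin{lemma}\label{lem:nonlocal}
Suppose that Assumption \ref{as:1} holds. For $q>1$, every integer $m\ge1$ and every $u\in C^1(\Omega)$,
\[
\int(\Gamma u)^m\,d\rho\le C(m,q,\kappa)\int\Big(\sum_{i=1}^d|\partial_iu|^q\Big)^m d\rho .
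\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:1} or \ref{as:2} holds, and let $u\in C^1(\Omega)$. Then

(a) For every $p\ge1$,
\[
\int(\omega_1u)^p\,d\rho\le\kappa\int\sum_{i=1}^d|\partial_iu|^p\,d\rho .
\]

(b) For every $k$ and every $p>k$,
\[
\int(\omega_ku)^p\,d\rho\le C(k,p,\kappa)\int\Big(\sum_{i=1}^d|\partial_iu|^{p/k}\Big)^k d\rho .
\]
Under Assumption \ref{as:1}, both bounds also hold for Lipschitz $u$, such as ReLU networks.
\end{theorem}

\begin{proof}
The fundamental theorem of calculus and Jensen's inequality give
\[
\omega_1u(x)^p\le\sum_i\int_0^1|\partial_iu(x^{i\to t})|^p\,dt .
\]
Under either assumption, the conditional law of $x_i$ given the other coordinates is at least $\kappa^{-1}$ times Lebesgue measure. This proves (a).

For (b), suppose first that Assumption \ref{as:1} holds. Fix $1\le j\le k$ and take $q=p/j>1$. For a set $S$ of $j$ coordinates, let $F_S(x)$ be the slice of points that agree with $x$ outside $S$, and put
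\[
\Delta_S(x)=\min_{i\in S}\Big(\max_{F_S(x)}u-\max_{z\in F_S(x),\,z_i=x_i}u(z)\Big)\ge0 .
\]
For each $x$ there is an $S$ with $\M_ju(x)=\max_{F_S(x)}u$. A point $z\in F_S(x)$ with $z_i=x_i$ for some $i\in S$ belongs to $B_{j-1}(x)$. Therefore
\[
(\M_ju-\M_{j-1}u)^p\le\sum_{|S|=j}\Delta_S^p .
\]
On each slice, $\varrho$ varies by a factor of at most $\kappa^j$. We apply Lemma \ref{lem:slice} slice by slice, and then Lemma \ref{lem:nonlocal}, to get
\begin{align*}
\int(\M_ju-\M_{j-1}u)^p\,d\rho
&\le C\sum_{|S|=j}\int\prod_{i\in S}\Gamma_iu\,d\rho
\le C\int(\Gamma u)^j\,d\rho\\
&\le C\int|\nabla u|_{p/j}^p\,d\rho\le C\int|\nabla u|_{p/k}^p\,d\rho .
\end{align*}
Summing the $L^p(\rho)$ norms over $j$ bounds $\M_ku-u$. The same bound holds for $-u$, and $\omega_ku=\max\{\M_ku-u,\ \M_k(-u)+u\}$. This proves (b) under Assumption \ref{as:1}. To pass to a Lipschitz function, extend it to $\mathbb{R}^d$ and mollify. The functions converge uniformly, and their gradients converge boundedly almost everywhere.

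Under Assumption \ref{as:2}, condition on $\xi$. The conditional law $\rho_\xi$ is the product of the measures $(1-\kappa^{-1})\delta_{\xi_i}+\kappa^{-1}dt$. Their quantile functions $Q_i$ map $[0,1]$ onto $[0,1]$, and are continuous and piecewise linear with slopes $0$ and $\kappa$. The map $Q(x)=(Q_i(x_i))_i$ sends Lebesgue measure to $\rho_\xi$, and $Q(B_k(x))=B_k(Q(x))$. Hence
\begin{equation}\label{eq:quantile}
\omega_k(u\circ Q)=(\omega_ku)\circ Q,\qquad |\partial_i(u\circ Q)|\le\kappa\,|\partial_iu|\circ Q\quad\text{a.e.}
\end{equation}
We apply the inequality for Lebesgue measure to the Lipschitz function $u\circ Q$ and average over $\xi$.
\end{proof}

Part (a) is elementary, and it already shows that the Tikhonov term controls one-pixel attacks. Part (b) is the main result. Its range $p>k$ is that of Morrey's inequality in dimension $k$, and the attacker's choice among $\binom dk$ slices is paid for only by measuring the gradient in $\ell^{p/k}$.

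\subsection{Lower bounds}

The next lemma constructs functions with a small penalty that vanish on most of the data, but can be raised to $1$ by changing $k$ pixels. It needs no assumption on $\rho$.

\begin{lemma}\label{lem:lower}
Let $\rho$ be any Borel probability measure on $\Omega$, and let $1\le p,r<\infty$.

(a) For $0<\epsilon<1$ there is a smooth $w:\Omega\to[0,1]$ such that, with $C=C(k,p,r,\epsilon)$,
\[
\rho\{\M_kw=1\}\ge1-\epsilon,\qquad \rho\{w>0\}\le Cd^{-k},\qquad \int|\nabla w|_r^p\,d\rho\le Cd^{p/r-k}.
\]

(b) If $k\ge2$ and $p\le k$, then for every $\delta>0$ there is a smooth $w:\Omega\to[0,1]$ such that
\[
\M_kw\equiv1,\qquad \rho\{w>0\}+\int|\nabla w|_r^p\,d\rho\le\delta .
\]
\end{lemma}

\begin{theorem}\label{thm:sharp}
Suppose that Assumption \ref{as:1} or \ref{as:2} holds, and let $1\le p,r<\infty$. Then

(a) If $p>k$ or $p=k=1$, there are positive constants $c=c(k,p,r)$ and $C=C(k,p,\kappa)$ such that
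\[
c\,d^{\max\{k-p/r,\,0\}}\le K_\rho(k,p,r)\le C\,d^{\max\{k-p/r,\,0\}} .
\]

(b) In all other cases, $K_\rho(k,p,r)=\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $|a|_{p/k}^p\le d^{\max\{k-p/r,0\}}|a|_r^p$ for $a\in\mathbb{R}^d$. The function $u=x_1$ gives $K_\rho\ge2^{-p}$. This is the required lower bound when $k\le p/r$, and also when $d$ is bounded in terms of $k,p,r$. For larger $d$, take $w$ from Lemma \ref{lem:lower}(a) with $\epsilon=1/4$. We have $\omega_kw=1$ on $\{\M_kw=1\}\setminus\{w>0\}$, which has measure at least $3/4-Cd^{-k}\ge1/2$. Hence $K_\rho\ge cd^{k-p/r}$. The same argument with Lemma \ref{lem:lower}(b) and $\delta\to0$ proves (b).
\end{proof}

The two bounds match for each admissible distribution separately. For the Euclidean penalty, $r=2$, the constant stays bounded as $d\to\infty$ if and only if $p\ge2k$.

\subsection{Dependence on the number of pixels}

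We have not optimized the constant in Theorem \ref{thm:upper}(b). For impulse noise and $p$ strictly above $2k$, a different argument gives an explicit one.

\begin{lemma}\label{lem:torus}
If $u$ is Lipschitz on $\T^d$ and $p>2k$, then
\[
\|\omega_ku\|_{L^p(\T^d)}\le\frac{4p^{3/2}}{p-2k}\,\|\nabla u\|_{L^p(\T^d)} .
\]
\end{lemma}

\begin{theorem}\label{thm:explicit}
Under Assumption \ref{as:2}, $K_\rho(k,p,2)^{1/p}\le 8\kappa p^{3/2}/(p-2k)$ for all $p>2k$. In particular, for all $1\le k\le d$,
\[
\tfrac12\sqrt k\le K_\rho(k,4k,2)^{1/(4k)}\le32\,\kappa\sqrt k .
\]
\end{theorem}

\begin{proof}
Compose each $Q_i$ with the map $t\mapsto2\operatorname{dist}(t,\mathbb{Z})$, which sends $\T$ onto $[0,1]$ and preserves Lebesgue measure. Then \eqref{eq:quantile} holds on $\T^d$ with $2\kappa$ in place of $\kappa$. Apply Lemma \ref{lem:torus}, take $p$th powers and average over $\xi$. For the lower bound, $u=(x_1+\dots+x_k)/\sqrt k$ has $|\nabla u|=1$ and $\omega_ku\ge\sqrt k/2$.
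\end{proof}

The Lipschitz certificate is $\omega_ku\le\sqrt k\,\|\nabla u\|_\infty$. The theorem says that, up to the factor $32\kappa$, it remains true when both sides are measured in $L^{4k}(\rho)$.

\section{Adversarial error of regularized neural networks}\label{sec:net}

We now return to classification. We use the density theorem \cite[Theorem 4.1]{pinkus}: if $\sigma\in C^1(\mathbb{R})$ is not a polynomial, finite linear combinations of the functions $\sigma(a\cdot x+b)$ are dense in $C^1(\Omega)$. It applies to the softplus activation used in \cite{lty}. In particular, $K_\rho$ does not change if $u$ ranges only over two-layer softplus networks of arbitrary width and weights.

\begin{theorem}\label{thm:net}
(a) Suppose that Assumption \ref{as:1} or \ref{as:2} holds and $p\ge2k$. Then every $\phi\in C^1(\Omega;\mathbb{R}^n)$ satisfies
\[
\mathcal{E}_k(\phi)\le\max\{8,C/\alpha\}\,L^{(p)}(\phi),
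\]
where $C=C(k,p,\kappa)$. For $k=1$ we can take $C=\kappa$.

(b) Let the data distribution be arbitrary, $p<2k$ and $0<\epsilon<1$. Let $\phi\in C^1(\Omega;\mathbb{R}^n)$ satisfy $|\phi_l|\le M$ for all $l$. Then there is a two-layer softplus network $\psi$ with
\[
L^{(p)}(\psi)^{1/p}\le L^{(p)}(\phi)^{1/p}+C(k,p,\epsilon,M,\alpha)\,d^{\frac12-\frac kp},
\qquad \mathcal{E}_k(\psi)\ge\PP(y\ne1)-\epsilon .
\]
If $k\ge2$ and $p\le k$, the term containing $d$ can be replaced by any positive number, and $\epsilon$ by $0$.
\end{theorem}

\begin{proof}
Suppose that an attack at $(x,y)$ succeeds with class $l$. If $\phi_y(x)-\phi_l(x)\le2$, then $D(\phi(x),y)\ge\log(1+e^{-2})>1/8$. Otherwise $\omega_k\phi_y(x)+\omega_k\phi_l(x)>2$, so one of these two terms exceeds $1$. Thus
\[
\mathcal{E}_k(\phi)\le8\,\E D(\phi(x),y)+\sum_l\int(\omega_k\phi_l)^p\,d\rho ,
\]
and (a) follows from Theorem \ref{thm:upper} and $|\cdot|_{p/k}\le|\cdot|_2$.

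For (b), take $w$ from Lemma \ref{lem:lower}(a) with $r=2$, and let $\tilde\phi=\phi+(2M+1)w\,e_1$. Wherever $w=1$, the first output exceeds all the others by at least $1$. Also $D(\tilde\phi,y)\le D(\phi,y)+(2M+1)w$. Minkowski's inequality for the vector $(D^{1/p},\alpha^{1/p}|\nabla\tilde\phi_1|,\dots,\alpha^{1/p}|\nabla\tilde\phi_n|)$ gives
\[
L^{(p)}(\tilde\phi)^{1/p}\le L^{(p)}(\phi)^{1/p}
+\Big(\int\big[(2M+1)w+\alpha(2M+1)^p|\nabla w|^p\big]\,d\rho\Big)^{1/p}.
\]
The last term is at most $Cd^{1/2-k/p}$. The loss is continuous in the $C^1$ norm, so any two-layer network $\psi$ close enough to $\tilde\phi$ has both properties. For the last assertion, use Lemma \ref{lem:lower}(b).
\end{proof}

Part (a) does not require $\phi$ to minimize anything, so it combines directly with generalization bounds. The quadrature assumption of \cite{lty} for a class $V$ of networks states that $\sup_V|L^{(p)}-L^{(p)}_N|\le C_2/\sqrt N$ with probability at least $1-\epsilon$. On that event, for all $\phi\in V$,
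\[
\mathcal{E}_k(\phi)\le\max\{8,C/\alpha\}\Big(L^{(p)}_N(\phi)+\frac{C_2}{\sqrt N}\Big).
\]
The training loss therefore bounds the adversarial error, although no attack is ever computed.

\medskip
\noindent\textbf{Remark.} Both parts are effective on the same data. Take two equally likely classes with densities $\prod_i(1\pm(x_i-\frac12))$, the plus sign for class $1$. Assumption \ref{as:1} holds with $\kappa=3$. The statistic $s(x)=d^{-1}\sum_i(x_i-\frac12)$ has class means $\pm1/12$. Let $\phi=(Mf(s),0)$, where $f$ is smooth, $|f|\le1$, and $f(s)=\pm1$ for $\pm s\ge1/24$. By Hoeffding's inequality, $L^{(p)}(\phi)\le e^{-M}+o(1)$ as $d\to\infty$. So the loss can be made arbitrarily small in high dimensions. For $p\ge2k$, every network with a small loss is robust. For $p<2k$, some two-layer networks have loss at most $e^{-M}+o(1)$ and adversarial error at least $1/2-\epsilon$.

\section{Conclusion and future works}\label{sec:end}

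The penalty $\E|\nabla\phi|^p$ certifies exactly $\lfloor p/2\rfloor$ pixels independently of the dimension. This gives a rigorous link between Tikhonov regularization and one-pixel robustness, and it identifies the fourth power as the lowest one that protects two pixels.

The guarantees concern inputs drawn from $\rho$, which under Assumption \ref{as:2} are the noisy inputs. They do not apply directly to noiseless image datasets. The lower bounds show that fragile networks with a small loss exist, and not that training finds them, so they do not contradict the good performance of TV in \cite{lty}.

Two questions remain. Is $K_\rho(k,2k,2)^{1/(2k)}$ of order $\sqrt k$, as it is for the exponent $4k$ in Theorem \ref{thm:explicit}? Does Theorem \ref{thm:upper}(b) hold whenever the one-pixel conditional laws dominate a fixed multiple of Lebesgue measure, as part (a) does?

\appendix

\section{Proof of Lemma \ref{lem:slice}}

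\begin{proof}
Put $p=qj$ and $\Delta(x)=\min_i(\bar v-\bar v_i(x_i))$. Define
\[
s_i(z,\eta)=\nu_z^i\{z':|v(z')-v(z)|>\eta\},\qquad
\tau=2^{-(\theta-1)/(2p)},\qquad c_n=\tfrac12\tau^n(1-\tau).
\]
We claim that, for every $\lambda>0$,
\begin{equation}\label{eq:level}
|\{\Delta\ge\lambda\}|\le(\theta2^\theta)^j\sum_{n\ge0}2^{-n(\theta-1)}\int\prod_{i=1}^js_i(z,c_n\lambda)\,dz .
\end{equation}
The left side equals $\prod_ib_i$, where $b_i=|\{t:\bar v_i(t)\le\bar v-\lambda\}|$.

\emph{Choice of a level.} The relatively open sets $A_n=\{v>\bar v-\lambda(1+\tau^n)/2\}$, $n\ge0$, decrease. They all contain $\{v>\bar v-\lambda/2\}$, which has positive measure. Hence there is a least $n$ with $|A_{n+1}|\ge|A_n|/2$. Write $A=A_{n+1}$ and $A'=A_n$. Then
\[
|A|\le|A'|\le2^{-n},\qquad |A'|\le2|A| .
\]
For $z\in A$, let $\ell_i(z)$ and $\ell_i'(z)$ be the lengths of the sections of $A$ and $A'$ by the $i$th coordinate line through $z$. Since $A'\subset\{v>\bar v-\lambda\}$, we have $0<\ell_i\le\ell_i'\le1-b_i$.

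\emph{A bound on each line.} Fix $z\in A$ and let $E=\{t\in[0,1]:z^{i\to t}\notin A'\}$. For $t\in E$ we have $v(z)-v(z^{i\to t})>c_n\lambda$. Moreover, $|E\cap[z_i-h,z_i+h]|\ge h-\ell_i'$ for $0\le h\le1$. The layer-cake formula gives
\begin{equation}\label{eq:line}
s_i(z,c_n\lambda)\ge\int_E|t-z_i|^{-1-\theta}dt\ge\int_{\ell_i'}^1h^{-1-\theta}dh
=\frac{1-(\ell_i')^\theta}{\theta(\ell_i')^\theta}\ge\frac{b_i}{\theta(\ell_i')^\theta}.
\end{equation}

\emph{Entropy.} Let $Z$ be uniform on $A$, and let $\mathsf h$ denote differential entropy. The entropies below are finite, since $Z$ has a bounded density and bounded support. Conditioning reduces entropy, so the chain rule gives
\[
\sum_i\E\log\ell_i(Z)=\sum_i\mathsf h\big(Z_i\mid (Z_l)_{l\ne i}\big)
\le\sum_i\mathsf h(Z_i\mid Z_1,\dots,Z_{i-1})=\log|A| .
\]
By Fubini's theorem, $\E[\ell_i'(Z)/\ell_i(Z)]\le|A'|/|A|\le2$. Jensen's inequality now gives $\sum_i\E\log\ell_i'(Z)\le\log(2^j|A|)$, and a second application gives
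\[
\int_A\prod_i(\ell_i')^{-\theta}dz\ge|A|\,(2^j|A|)^{-\theta}\ge2^{-j\theta}\,2^{n(\theta-1)} .
\]
Together with \eqref{eq:line}, this bounds $\prod_ib_i$ by the $n$th term on the right of \eqref{eq:level}. The claim follows.

\emph{Integration over the levels.} By Tonelli's theorem and $p=qj$,
\[
\int_0^\infty p\eta^{p-1}\prod_is_i(z,\eta)\,d\eta
=\int\min_i|v(z^{(i)})-v(z)|^{p}\prod_i\nu_z^i(dz^{(i)})\le\prod_i\Gamma_iv(z).
\]
Multiply \eqref{eq:level} by $p\lambda^{p-1}$ and integrate in $\lambda$. We obtain the lemma with the constant $(\theta2^\theta)^j\sum_n2^{-n(\theta-1)}c_n^{-p}$. The series converges because $c_n^{-p}=c_0^{-p}\,2^{n(\theta-1)/2}$.
\end{proof}

\section{Proof of Lemma \ref{lem:nonlocal}}

\begin{proof}
Write $\Gamma_i=\Gamma_iu$, $\Gamma=\Gamma u$ and $g=\sum_i|\partial_iu|^q$. The numbers $X=\|\Gamma\|_{L^m(\rho)}$ and $G=\|g\|_{L^m(\rho)}$ are finite. We must show $X\le CG$. All constants depend only on $m,q,\kappa$.

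\emph{Step 1: one coordinate.} For a Borel function $f\ge0$, define
\[
T_if(x)=\int\Big(\int_{[x,x']}f\Big)^q\nu_x^i(dx'),
\]
where the inner integral is with respect to length on the segment. By H\"older's inequality and Tonelli's theorem,
\[
T_if(x)\le\int_0^1\Lambda(x_i-s)f(x^{i\to s})^q\,ds,\qquad \Lambda(h)=\int_{|h|}^1a^{q-2-\theta}da .
\]
We have $\int_{-1}^1\Lambda=2/(q-\theta)$, and $\varrho$ varies by a factor of at most $\kappa$ on each line. Young's convolution inequality gives
\begin{equation}\label{eq:young}
\int(T_if)^b\,d\rho\le C\int f^{qb}\,d\rho\qquad\text{for }b\in\{1,m\}.
\end{equation}
Since $\Gamma_i\le T_i|\partial_iu|$, it follows that
\begin{equation}\label{eq:diag}
\sum_i\int\Gamma_i^m\,d\rho\le C\int\sum_i|\partial_iu|^{qm}\,d\rho\le CG^m .
\end{equation}
This settles $m=1$. From now on $m\ge2$.

\emph{Step 2: selecting the smallest increment.} For $\eta>0$, set
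\[
W_{i,\eta}(z)=\Big(\sum_{l\ne i}\int_0^1\big(|u(z^{l\to t})-u(z)|-\eta/2\big)_+^q\,|t-z_l|^{-1-\theta}dt\Big)^{1/q}.
\]
Then $W_{i,\eta}^q\le\Gamma$. Since $a\le2(a-\eta/2)$ for $a\ge\eta$, the increments of size at least $\eta$ contribute at most $\Gamma_i(x)+2^qW_{i,\eta}(x)^q$ to $\Gamma(x)$, for any $i$.

Write $\Gamma(x)^m$ as an $m$-fold integral against $\nu_x$. By symmetry, it is at most $m$ times the integral over the region where the first increment is the smallest. Splitting according to the direction $i$ of that increment, we get
\begin{equation}\label{eq:order}
\Gamma(x)^m\le C\sum_i\Gamma_i(x)^m
+C\sum_i\int\big(\eta\,W_{i,\eta}(x)^{m-1}\big)^q\,\nu_x^i(dx'),
\end{equation}
where $\eta=|u(x')-u(x)|$ inside the integral, and the integrand is $0$ when $\eta=0$.

\emph{Step 3: differentiating in the selected direction.} Define the bounded function
\[
R_i(z)=\int|u(z')-u(z)|^q\,|\partial_iu(z')-\partial_iu(z)|^q\,\nu_z(dz').
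\]
Fix $\eta>0$, $l\ne i$ and $t$. The function $(|u(z^{l\to t})-u(z)|-\eta/2)_+$ is Lipschitz in $z_i$. Its derivative vanishes almost everywhere on the set where the increment is at most $\eta/2$. So this derivative is bounded in absolute value by
\[
\frac2\eta\,|u(z^{l\to t})-u(z)|\;|\partial_iu(z^{l\to t})-\partial_iu(z)| .
\]
The weights in $W_{i,\eta}$ do not depend on $z_i$. By Minkowski's integral inequality, $W_{i,\eta}$ is therefore Lipschitz on each line in direction $i$, with $|\partial_iW_{i,\eta}|\le2\eta^{-1}R_i^{1/q}$ almost everywhere on the line.

Now fix $x$ and $x'$ on such a line, with $\eta=|u(x')-u(x)|>0$. On the segment $[x,x']$, consider the Lipschitz function
\[
\Psi(z)=\min\{|u(z)-u(x')|,\eta\}\;W_{i,\eta}(z)^{m-1}.
\]
It satisfies $\Psi(x')=0$, $\Psi(x)=\eta W_{i,\eta}(x)^{m-1}$ and
\[
|\partial_i\Psi|\le H_i:=|\partial_iu|\,\Gamma^{(m-1)/q}+2(m-1)\,\Gamma^{(m-2)/q}R_i^{1/q}.
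\]
The function $H_i$ does not depend on $x$, $x'$ or $\eta$. Since $\Psi(x)\le\int_{[x,x']}H_i$, the $i$th integral in \eqref{eq:order} is at most $T_iH_i(x)$. We integrate \eqref{eq:order} and use \eqref{eq:young} with $b=1$ and \eqref{eq:diag}:
\begin{equation}\label{eq:preclose}
X^m\le CG^m+C\int g\,\Gamma^{m-1}d\rho+C\int\Gamma^{m-2}\sum_iR_i\,d\rho .
\end{equation}

\emph{Step 4: closing the estimate.} Consider the finite measure
\[
\pi(dz,dz')=|u(z')-u(z)|^q\,\nu_z(dz')\,\rho(dz).
\]
Its first marginal is $\Gamma\rho$. The measure $\nu_z(dz')\,dz$ is symmetric, and $\varrho(z)\le\kappa\varrho(z')$ on its support. Hence the second marginal of $\pi$ is at most $\kappa\Gamma\rho$. Since $\sum_i|\partial_iu(z')-\partial_iu(z)|^q\le2^{q-1}(g(z)+g(z'))$, the last integral in \eqref{eq:preclose} is at most
\[
2^{q-1}\int g\,\Gamma^{m-1}d\rho+2^{q-1}\int\Gamma(z)^{m-2}g(z')\,d\pi .
\]
H\"older's inequality gives $\int g\,\Gamma^{m-1}d\rho\le X^{m-1}G$ and
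\begin{align*}
\int\Gamma(z)^{m-2}g(z')\,d\pi
&\le\Big(\int\Gamma^m d\rho\Big)^{\frac{m-2}{m-1}}\Big(\kappa\int\Gamma g^{m-1}d\rho\Big)^{\frac1{m-1}}\\
&\le X^{\frac{m(m-2)}{m-1}}\big(\kappa XG^{m-1}\big)^{\frac1{m-1}}\le\kappa X^{m-1}G .
\end{align*}
Thus $X^m\le C(G^m+X^{m-1}G)$. Either $X\le G$, or this inequality gives $X\le2CG$.
\end{proof}

\section{Proof of Lemma \ref{lem:lower}}

\begin{proof}
We construct functions on $\T^d$ and regard them as periodic functions on $\Omega$; this does not change $\M_k$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$.

(a) On $\T$, let $h(t)=\exp(1-1/(1-16t^2))$ for $|t|<1/4$ and $h(t)=0$ elsewhere. Put $Z=\int h^p\le1/2$ and $U(x)=\prod_ih(x_i)$. Under the probability density $U^p/Z^d$, the coordinates are identically distributed, and $|h'/h|(x_i)$ has finite moments of all orders. Therefore
\[
\int U^p=Z^d,\qquad \int|\nabla U|_r^p\le Cd^{p/r}Z^d .
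\]
If the set $S=\{i:h(x_i)=0\}$ has exactly $k$ elements, then $\M_kU(x)=\prod_{i\notin S}h(x_i)$. Summing over $S$ gives
\[
\int(\M_kU)^p\ge\binom dk2^{-k}Z^{d-k}\ge(d/k)^kZ^d .
\]
For $n\in\mathbb{Z}$, let $b_n=\chi(2^{-n}U)$. Then $\M_kb_n=1$ wherever $\M_kU\ge2^{n+1}$. Also $b_n$ vanishes outside $\{U>2^n\}$, and $\nabla b_n$ vanishes outside $\{2^n<U<2^{n+1}\}$. It follows that
\begin{gather*}
\sum_n2^{np}\,|\{\M_kb_n=1\}|\ge4^{-p}(d/k)^kZ^d,\\
\sum_n2^{np}\Big(|\{b_n>0\}|+d^{-p/r}\int|\nabla b_n|_r^p\Big)\le CZ^d .
\end{gather*}
So some $b=b_n$ satisfies
\[
a:=|\{\M_kb=1\}|>0,\qquad \beta:=|\{b>0\}|\le Cad^{-k},\qquad \int|\nabla b|_r^p\le Cad^{p/r-k}.
\]

Let $J=\lceil a^{-1}\log(4/\epsilon)\rceil$, so that $Ja\le C$. Take independent uniform points $z_1,\dots,z_J\in\T^d$ and set
\[
w(x)=1-\prod_{l=1}^J\big(1-b(x-z_l)\big).
\]
For each fixed $x$,
\[
\PP(\M_kw(x)<1)\le(1-a)^J\le\epsilon/4,\qquad \PP(w(x)>0)\le J\beta\le Cd^{-k}.
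\]
Let $I$ be the number of indices with $b(x-z_l)>0$. Since $\nabla b=0$ where $b=0$, we have $|\nabla w(x)|_r^p\le I^{p-1}\sum_l|\nabla b(x-z_l)|_r^p$. Condition on $z_l$ in the $l$th term. With $I'$ binomial with parameters $J-1$ and $\beta$, we obtain
\[
\E|\nabla w(x)|_r^p\le J\;\E(1+I')^{p-1}\int|\nabla b|_r^p\le Cd^{p/r-k},
\]
because $\E(1+I')^{p-1}\le\E e^{pI'}\le\exp(J\beta e^p)\le C$. Now integrate the three bounds against $\rho$. By Markov's inequality, each of the quantities $\rho\{\M_kw<1\}$, $\rho\{w>0\}$ and $\int|\nabla w|_r^p\,d\rho$ exceeds four times its bound with probability at most $1/4$. Some choice of the $z_l$ therefore gives all three conclusions.

(b) We use the classical logarithmic cutoff. On $\T^k$, let $b(z)=\chi(\log|z|/\log\tau)$ for $0<|z|<\tau<1/2$, with $b(0)=1$ and $b=0$ elsewhere. This function is smooth, and $\int|\nabla b|^k\le C|\log\tau|^{1-k}$. Since $k\ge2$ and $p\le k$, the quantity $|\{b>0\}|+\int|\nabla b|_r^p$ tends to $0$ as $\tau\to0$. Put $w(x)=b((x_1,\dots,x_k)-z)$. For every $z\in\T^k$ we have $\M_kw\equiv1$. Averaging over $z$ shows that, for small $\tau$, some $z$ gives the required bound under $\rho$.
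\end{proof}

\section{Proof of Lemma \ref{lem:torus}}

\begin{proof}
After mollifying and subtracting a constant, we may assume that $u$ is smooth with mean zero. All norms are taken on $\T^d$. Let $P_sf(x)=\E f(x+\sqrt s\,\gamma)$, where $\gamma$ is a standard Gaussian vector. For a set $T$ of coordinates, let $\partial_T=\prod_{i\in T}\partial_i$, and let $E_T$ denote integration over these coordinates.

Let $f$ be smooth, and suppose that $x'$ agrees with $x$ outside a set $S$ of size $k$. The fundamental theorem of calculus in each coordinate of $S$ gives $|f(x')|\le\sum_{T\subset S}E_T|\partial_Tf|(x)$. By the Cauchy--Schwarz inequality, for any $s>0$,
\[
(\M_k|f|)^2\le(1+1/s)^k\sum_{T\subset\{1,\dots,d\}}s^{|T|}E_T|\partial_Tf|^2 .
\]
We apply this to $P_sf$ and use Parseval's identity and $1+a\le e^a$:
\[
\big\|\M_k|P_sf|\big\|_2^2\le(1+1/s)^k\sum_{n\in\mathbb{Z}^d}\prod_i(1+4\pi^2sn_i^2)\,e^{-4\pi^2s|n|^2}|\hat f(n)|^2
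\le(1+1/s)^k\|f\|_2^2 .
\]
Also $\|\M_k|P_sf|\|_\infty\le\|f\|_\infty$. Apply the Riesz--Thorin theorem to the linear map $f\mapsto(P_sf)(x'(\cdot))$, for an arbitrary measurable choice $x'(x)\in B_k(x)$. This gives
\begin{equation}\label{eq:smooth}
\big\|\M_k|P_sf|\big\|_p\le(1+1/s)^{k/p}\|f\|_p .
\end{equation}

Put $v_s=2\frac{d}{ds}P_su=s^{-1/2}\,\E[\gamma\cdot\nabla u(\cdot+\sqrt s\,\gamma)]$. Jensen's inequality, translation invariance and $(\E|\gamma\cdot a|^p)^{1/p}\le\sqrt p\,|a|$ show that
\[
\|v_s\|_p\le\sqrt{p/s}\,\|\nabla u\|_p .
\]
Similarly, if $\zeta$ is uniform on $[-\frac12,\frac12]^d$, then $u(x)=-\int_0^1\E[\zeta\cdot\nabla u(x+t\zeta)]\,dt$. Khintchine's inequality gives $(\E|\zeta\cdot a|^p)^{1/p}\le\frac12\sqrt p\,|a|$, so $\|u\|_p\le\frac12\sqrt p\,\|\nabla u\|_p$.

The semigroup property yields $u=P_2u-\int_0^1P_sv_s\,ds$. Since $\omega_ku\le|u|+\M_k|u|$ and $k/p<1/2$, we conclude from \eqref{eq:smooth} that
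\begin{align*}
\|\omega_ku\|_p
&\le\Big(\frac{1+\sqrt{3/2}}2+\int_0^1(2/s)^{k/p}s^{-1/2}ds\Big)\sqrt p\,\|\nabla u\|_p\\
&\le\Big(1.12+\frac{2\sqrt2\,p}{p-2k}\Big)\sqrt p\,\|\nabla u\|_p
\le\frac{4p^{3/2}}{p-2k}\,\|\nabla u\|_p .\qedhere
\end{align*}
\end{proof}

\end{document}
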